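# Phantom Cycles: Following Trends with Non-negative Tensor Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—If a community only grows, do its time factors grow with it? Can a non-negative factorization report booms and busts that never happened? We show that an accurate one must. Consider a user × topic × time tensor holding one hyperbolic community that expands steadily and never loses a relation. Up to logarithmic factors, the best mean squared error of $F$ non-negative factors with at most $k\ge1$ peaks each is $\max\{F^{-2/3},(kF)^{-1/2}\}$. The resulting cycles are (a) *unavoidable*, as every near-optimal fit has many factors that rise and fall tenfold at least $F^{1/3-o(1)}$ times; (b) *relevant to forecasting*, as these factors supply almost all the score of novel relations; (c) *general*, appearing for every smoothly advancing boundary. With signed factors, they can be avoided.**

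## I. INTRODUCTION

Suppose some hashtags spread through a group of users, week after week, and nobody who adopts one ever drops it. If we factorize the data and plot the time factors, will we see steady growth?

TENSORCAST, by Araujo, Ribeiro and Faloutsos [1], gives a reason to ask. Like CP Forecasting [2], it predicts a network by extrapolating time factors. It makes them non-negative so that they can be read as the activity of groups, and its authors match their peaks to real events. In a test on five hyperbolic communities with five factors, they observe that the factors follow linear trends in density. One would expect a more accurate factorization to follow such trends at least as well.

*Informal Problem.* ***Following a Trend***
**Given** a community that only grows.
**Find** an accurate non-negative factorization whose time factors do not oscillate.

We prove that, when a community grows by advancing its boundary and the number of factors is large, the two goals are incompatible. Table I summarizes the trade-off.

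TABLE I
BEST ERROR WITH $F$ FACTORS ON A GROWING HYPERBOLIC COMMUNITY

| Factors | Shape in time | Mean squared error |
|---|---|---|
| Non-negative | monotone or unimodal | $\tilde\Theta(F^{-1/2})$ |
| Non-negative | at most $k$ peaks, $1\le k\le F^{1/3}$ | $\tilde\Theta((kF)^{-1/2})$ |
| Non-negative | unrestricted | $\tilde\Theta(F^{-2/3})$ |
| Signed | monotone | $O(F^{-1})$ |

Our contributions are:

1) **Tight trade-off**: we determine the error for every number of peaks, up to logarithmic factors.
2) **Phantom cycles**: in every near-optimal fit, novel relations are explained by factors that oscillate and are about to collapse.
3) **Generality**: oscillation is forced for all smooth growing communities, and it survives coupling and random sampling.

## II. BACKGROUND

**Notation.** We identify a vector of length $N$ with the function on $[0,1]$ that equals its $i$-th entry on $((i-1)/N,i/N]$, and likewise for tensors. We write $\|\cdot\|_{r,U}$ for the $L^r$ norm on a set $U$ and $\|\cdot\|$ for the $L^2$ norm on the whole domain. The *error* $\|\mathcal X-\hat{\mathcal X}\|^2$ is thus the mean squared error.

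Tensors have size $N\times M\times T$. Throughout, $F$ is sufficiently large, $N,M,T\ge F$ and $L=\lceil\log_2F\rceil$. Positive constants $c,C$ may change between lines and depend only on the community and on parameters declared fixed. The symbol $\tilde\Theta$ hides powers of $L$.

### A. Non-negative Factorizations

A non-negative factorization is a sum
$$\hat{\mathcal X}=\sum_{f=1}^F\phi_f,\qquad \phi_f(x,y,\tau)=a_f(x)\,b_f(y)\,t_f(\tau),\qquad a_f,b_f,t_f\ge0 .$$
One of minimum error always exists [3].

A time factor $t$ has *at least $k$ peaks* if there are times $q_0<p_1<q_1<\dots<p_k<q_k$ with
$$t(p_i)>10\max\{t(q_{i-1}),t(q_i)\}\quad\text{for all }i.$$
Small fluctuations do not count. A monotone factor has no peaks, and a unimodal one has at most one.

### B. Growing Communities

A *growing community* is given by an arrival time $g\in C^3([0,1]^2)$: user $x$ adopts topic $y$ at time $g(x,y)$ and keeps it. We assume that $g$ is non-decreasing in each variable, that $g_x,g_y>0$ wherever $0\le g\le1$, and that $g$ takes some value in $(0,1)$. Set
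$$X(x,y,\tau)=\mathbf 1\{g(x,y)\le\tau\},\qquad \mathcal X_{ijl}=X(i/N,j/M,l/T).$$
The two differ only where $|g-\tau|\le C/F$, so
$$\|\mathcal X-X\|^2\le C/F. \tag{1}$$

The community is *hyperbolic* [4], [5] if $X=\mathbf 1\{xy\le\theta(\tau)\}$ for a $C^3$ function $\theta:[0,1]\to(0,1)$ with $\theta'>0$. To obtain $g$, extend $\theta$ to a diffeomorphism of $\mathbb R$ and take $g=\theta^{-1}(xy)$. The density is $\theta(1-\ln\theta)$, so linear growth in density, say from 5% to 25%, is included.

### C. Novel Relations

In [1], a relation is novel if it is absent from the history. The relations that are present at time $\tau$ and novel with respect to the history up to $\tau-h$ form the set
$$S=\{(x,y,\tau):\ h\le\tau\le1,\ \ \tau-h<g(x,y)\le\tau\}.$$
We write $\mu(\phi)=|S|^{-1}\int_S\phi$ for the mean score that $\phi$ gives them.

There is a constant $h_0\in(0,1)$ such that, for $h\le h_0$,
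$$ch\le|S|\le h,\quad\text{and every axis-parallel line meets }S\text{ in length at most }\kappa=Ch. \tag{2}$$
Indeed, $g$ stays away from $0$ and $1$ on a set of positive area inside $\{0<g<1\}$. Also, $g$ is monotone and $g_x,g_y\ge c$ on the compact set $\{0\le g\le1\}$.

## III. RELATED WORK

### A. Spurious Oscillations

Principal components can oscillate when the data do not. This is known in genetics [6], econometrics [7] and neuroscience [8]; we borrow the word "phantom" from Shinn [8]. With signed factors, accuracy does not require these oscillations, since every vector is a difference of two monotone ones.

Shape constraints such as unimodality have long been combined with non-negativity [9]. McCormack [10] studies factorizations whose vectors are all monotone, and shows that a monotone tensor need not have an exact one. We know of no earlier result showing that every accurate non-negative fit of monotone data must oscillate.

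### B. Non-negative Rank

The closest rank bound is due to Alexeev, Forbes and Tsimerman [11]: the three-way tensor of addition modulo $n$ has rank $O(n)$ but non-negative rank $n^2$. Their lower bound needs exact zeros, so it does not apply to least squares.

Testing a sum modulo a random prime is a standard tool in communication complexity, used for threshold functions by Nisan [12]; see also Viola [13]. Our construction uses this idea. Our lower bound is in the spirit of rectangle bounds for entrywise approximation [14]. It combines the Loomis–Whitney inequality [15] with the device of cutting an axis according to the mass of a function, as in Christ and Kiselev [16].

## IV. PHANTOM CYCLES

**Problem 1.** ***The Price of Few Peaks***
***Given*** *a growing community, $F$ and $0\le k\le\infty$.*
***Find*** *the infimum $\mathrm{err}_k(F)$ of the error of $F$ non-negative factors with at most $k$ peaks each.*

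**Theorem 1.** *Let $\Delta=\max\{F^{-2/3},((k+1)F)^{-1/2}\}$. Every hyperbolic community satisfies*
$$c\,\Delta/L^2\le\mathrm{err}_k(F)\le CL^3\Delta .$$
*Every growing community satisfies the same lower bound, as well as $\mathrm{err}_0(F)\le CF^{-1/2}$ and $\mathrm{err}_\infty(F)\le CL^3F^{-3/5}$.*

So the best factorization has factors with many peaks. These might still be few, or unimportant for the relations one wants to predict.

**Subproblem 1.** ***Explaining Novel Relations***
***Given*** *a near-optimal non-negative factorization.*
***Find*** *which factors supply the score of novel relations.*

We say that factor $f$ is *about to collapse* at time $\tau\le1-H$ if the mean of $t_f$ over $[\tau,\tau+H]$ is less than $t_f(\tau)/10$.

**Theorem 2.** *Let $\gamma=2/3$ for a hyperbolic community, or $\gamma=3/5$ for any growing community. Fix $\rho>0$, and let $\hat{\mathcal X}$ have $F$ non-negative factors and error at most $\rho L^3F^{-\gamma}$. Take $h=L^4F^{-\gamma}$. As $F\to\infty$, we have $\mu(\hat{\mathcal X})=1+o(1)$, and:*

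1) *All but $o(1)$ of this score comes from factors with at least $F^{2\gamma-1}/L^{12}$ peaks each.*
2) *There are at least $cF^{3\gamma/2}/L^9$ such factors.*
3) *For $\gamma=2/3$ and $H=L^{12}h$, all but $o(1)$ of the score is supplied by factors at times when they are about to collapse.*

By Theorem 1, this covers every factorization within a constant factor of the optimum. In the hyperbolic case, ignoring logarithms, of order $F$ factors have at least $F^{1/3}$ peaks each.

**Overview.** The proofs take three steps:

1) **Periodic factors:** a factor that is switched on repeatedly can serve many parts of the boundary.
2) **A single factor:** a factor cannot score many novel relations without also scoring relations that have not yet arrived.
3) **Many factors:** non-negative mistakes cannot cancel, so the single-factor bounds add up.

### A. Periodic Factors

We start with a flat boundary. A *pulse train* is the indicator of finitely many equally spaced intervals of equal length, called pulses.

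**Lemma 1.** *Let $n=2^m$ with $m\ge2$. There is a sum $Z$ of at most $Cn^{3/2}m^{9/2}$ non-negative products $a(u)b(v)t(w)$ on $[-1,1)^3$ such that*
$$\int_{-1}^1\big(Z(u,v,w)-\mathbf 1\{u+v+w\le0\}\big)^2dw\le C/n\quad\text{for all }u,v.$$
*Every $t$ is a pulse train, and there are at most $Cn^2m^3$ pulses in total.*

*Proof.* Let $\sigma_s=\lfloor2^su\rfloor+\lfloor2^sv\rfloor+\lfloor2^sw\rfloor$ and $D_s=\mathbf 1\{\sigma_s\le-3\}$. Then $D_0$ is the indicator of $[-1,0)^3$, and $D_m$ agrees with the target unless $|u+v+w|\le2/n$.

We have $\sigma_{s+1}=2\sigma_s+\beta_s$, where $\beta_s$ is the sum of the next binary digits of $u,v,w$. Checking the cases $\sigma_s\le-3$, $\sigma_s=-2$ and $\sigma_s\ge-1$ gives
$$D_m=D_0+\sum_{s=0}^{m-1}\mathbf 1\{\beta_s\le1\}\,\mathbf 1\{\sigma_s+2=0\}.$$

Let $P=\lceil\sqrt{nm^3}\rceil$, and let $\mathcal P$ be the set of primes in $(P,2P]$. Chebyshev's estimates give $cP/m\le|\mathcal P|\le CP/m$. Define
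$$Z=D_0+\sum_{s=0}^{m-1}\mathbf 1\{\beta_s\le1\}\,\frac1{|\mathcal P|}\sum_{p\in\mathcal P}\mathbf 1\{p\text{ divides }\sigma_s+2\}.$$

The test on $\beta_s$ is a sum of four products of indicators, one per digit pattern. Each divisibility test is a sum of $p^2$ such products, one per admissible triple of residues. So $Z$ has at most $1+16m|\mathcal P|P^2\le CP^3$ terms. The third factor of a term fixes one residue and one digit, so it is a train of at most $1+n/P\le Cn/P$ pulses. This gives both counts.

For the error, fix $u,v,s$. Since $|\sigma_s+2|\le3\cdot2^s<P^2$, a non-zero value of $\sigma_s+2$ has at most one divisor in $\mathcal P$. The $s$-th terms of $Z$ and $D_m$ therefore differ by at most $1/|\mathcal P|$, and only when $\sigma_s+2$ is a non-zero multiple of a prime in $\mathcal P$. There are at most $6\cdot2^s|\mathcal P|/P$ such values, each taken on a $w$-interval of length $2^{-s}$. The squared norm of the difference is thus at most $6/(|\mathcal P|P)$. By the triangle inequality,
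$$\int(Z-D_m)^2dw\le\frac{6m^2}{|\mathcal P|P}\le\frac{Cm^3}{P^2}\le\frac Cn.\qquad\square$$

**Lemma 2.** *The upper bounds of Theorem 1 hold.*

*Proof.* It suffices to approximate $X$ by a sum $Z$ of non-negative products of functions. Indeed, sample $Z$ at the points $((i-\xi_1)/N,(j-\xi_2)/M,(l-\xi_3)/T)$, with $\xi$ uniform in $(0,1)^3$. This creates no peaks. By (1), the expected error is $\|Z-\mathcal X\|^2\le2\|Z-X\|^2+C/F$.

*No peaks.* Cut the $(x,y)$ square into $\lfloor\sqrt F\rfloor^2$ equal squares. Give each one a factor that switches on at the arrival time of its center. The error is $O(F^{-1/2})$, and the time factors are non-decreasing.

*Hyperbolic communities, $k\ge1$.* Put $\Lambda=1-\ln\theta(0)$ and
$$u=\frac{\ln\max\{x,\theta(0)\}}\Lambda,\qquad v=\frac{\ln\max\{y,\theta(0)\}}\Lambda,\qquad w=-\frac{\ln\theta(\tau)}\Lambda. \tag{3}$$
These lie in $(-1,1)$, with $X=\mathbf 1\{u+v+w\le0\}$ and $|w'|\ge c$. Lemma 1 therefore gives error $C/n$.

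Split each train into trains of at most $k$ pulses, which have at most $k$ peaks. This leaves at most $C(n^{3/2}m^{9/2}+n^2m^3/k)$ factors. That number is at most $F$ when $n$ is the largest power of two below
$$c\min\{F^{2/3}L^{-3},\ (kF)^{1/2}L^{-3/2}\},$$
and the bound follows.

*General communities.* Let $q$ be a power of two, and cut the $(x,y)$ square into squares of side $\delta=1/q$. On a given square, the values of $g$ form an interval $W$ of length $O(\delta)$. Before $W$ we have $X=0$. After $W$ we have $X=1$, which takes one factor.

If $W$ meets $[0,1]$, choose a point of the square whose value $g_0$ lies in $[0,1]$. Let $\beta=g_{xy}/(2g_xg_y)$ at that point, so $|\beta|\le C$, and set
$$\omega(\tau)=(\tau-g_0)-\beta(\tau-g_0)^2 .$$
The mixed derivative of $\omega(g(x,y))$ vanishes at the chosen point. By Taylor's theorem,
$$\omega(g(x,y))=u(x)+v(y)+O(\delta^3)$$
on the square, with $|u|,|v|\le C\delta$. On $W$ we have $|\omega|\le C\delta$ and $\omega'\ge1/2$. Hence, for each $(x,y)$, the function $X$ equals $\mathbf 1\{u+v-\omega(\tau)\le0\}$ on $W$, outside a set of times of length $O(\delta^3)$.

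Divide $u,v,\omega$ by a large multiple of $\delta$ and apply Lemma 1 with $n=q^2$, restricting its factors to the square and to $W$. For each $(x,y)$, the squared error integrated over time is $O(\delta^3+\delta/n)=O(q^{-3})$. All squares together use at most $Cq^5(\log q)^{9/2}$ factors. The largest $q$ for which this is at most $F$ gives error at most $CL^3F^{-3/5}$. $\square$

### B. A Single Factor

A subset $U$ of a box $Q$ is an *upper set* if increasing coordinates within $Q$ never leaves $U$. The next lemma bounds the score of a factor on a thin set mainly by its size on one side of that set. This matters because a factor may be large inside the community at no cost.

**Lemma 3.** *Let $d\in\{2,3\}$ and $r=d/(d-1)$. Let $U$ be an upper set of a box $Q\subset\mathbb R^d$. Suppose that every axis-parallel line meets a measurable set $S\subseteq U$ in length at most $\kappa$. Then every product $\phi$ of $d$ bounded non-negative functions, one per coordinate, satisfies*
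$$\int_S\phi\le\kappa\|\phi\|_{r,Q}, \tag{4}$$
$$\int_S\phi\le\kappa\big(4L\|\phi\|_{r,U}+3F^{-1/2}\|\phi\|_{r,Q}\big). \tag{5}$$

*Proof.* For $d=2$, (4) follows from Cauchy–Schwarz, using $\int_Sa^2\le\kappa\int a^2$ and the same bound for $b$. For $d=3$, write $abt=\sqrt{ab}\sqrt{bt}\sqrt{at}$ and apply Hölder's inequality with exponents $3,3,3$. Then use $\int_S(ab)^{3/2}\le\kappa\int a^{3/2}\int b^{3/2}$ and its two analogues.

For (5), assume $\phi\ne0$. Cut the first side of $Q$, from left to right, into $L+1$ intervals holding fractions
$$2^{-1},2^{-2},\dots,2^{-L},2^{-L}$$
of $\int a^r$. Do the same on every other side with its own function. Call a resulting cell *inner* if it uses none of the last intervals.

If an inner cell $B$ meets $S$, then the cell one step further along every axis lies in $U$. That cell holds at least $2^{-d}\int_B\phi^r$ of the integral of $\phi^r$, and different cells $B$ have different successors. Summing over the at most $L^d$ inner cells that meet $S$ gives $\sum_B\|\phi\|_{r,B}^r\le2^d\|\phi\|_{r,U}^r$. By Hölder's inequality,
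$$\sum_B\|\phi\|_{r,B}\le(L^d)^{1/d}\,2^{d/r}\|\phi\|_{r,U}\le4L\|\phi\|_{r,U}.$$

The cells that are not inner are covered by $d$ slabs. On each slab, $\phi$ has norm $2^{-L/r}\|\phi\|_{r,Q}\le F^{-1/2}\|\phi\|_{r,Q}$. Apply (4) to the restriction of $\phi$ to each cell $B$ and to each slab, and add. $\square$

Next, a factor with few peaks can rarely rise sharply. For a time factor with $\|t\|=1$, define its set of *surges* by
$$\Sigma=\{\tau\in[h,1]:\ t(\tau)>100\,t(\tau-h)\ \text{ and }\ t(\tau)\ge1/F\}.$$

**Lemma 4.** *If $h\ge1/F$ and $t$ has at most $k$ peaks, then $|\Sigma|\le5hL(k+1)$.*

*Proof.* The times with $t>F$ have measure at most $F^{-2}\le h$. Remove them from $\Sigma$. Fix $\xi\in[0,2h)$, list the remaining surges in $\xi+2h\mathbb Z$ as $p_1<\dots<p_s$, and put $q_i=p_i-h$.

Call $i<s$ *good* if $t(p_{i+1})\le10\,t(p_i)$. In that case both $t(q_i)$ and $t(q_{i+1})$ are below $t(p_i)/10$. For consecutive good indices $i<j$, whichever of $q_{i+1},q_j$ has the smaller value is a trough for both $p_i$ and $p_j$. So there are at most $k$ good indices.

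Cutting after each good index leaves at most $k+1$ runs. Along a run, $t(p_i)$ grows more than tenfold at each step while staying in $[1/F,F]$. A run therefore has at most $1+2\log_{10}F\le2L$ elements, and $s\le2L(k+1)$. Integrate over $\xi$. $\square$

### C. Many Factors

For a set $G$ of factors, let $\hat{\mathcal X}_G=\sum_{f\in G}\phi_f$. Let $k_f$ be the number of peaks of $t_f$, and put $K_G=\sum_{f\in G}(k_f+1)$.

**Lemma 5.** *Suppose $\|\hat{\mathcal X}-X\|^2\le\epsilon$ and $1/F\le\epsilon\le h\le h_0$. Then, for every $G$,*
$$|\mu(\hat{\mathcal X})-1|\le C\sqrt{\epsilon/h}, \tag{6}$$
$$\mu(\hat{\mathcal X}_G)\le CL\,|G|^{1/3}\sqrt h, \tag{7}$$
$$\mu(\hat{\mathcal X}_G)\le C\sqrt{\epsilon/h}+CL^{3/2}h\sqrt{K_G}. \tag{8}$$

*Proof.* Since $X=1$ on $S$, (6) follows from Cauchy–Schwarz and (2).

Let $Q=[0,1]^2\times[h,1]$ and $U=\{(x,y,\tau)\in Q:g(x,y)>\tau-h\}$. After reversing time, $U$ is an upper set, and so is each of its time slices. On $U$, the function $X$ is the indicator of $S$. Hence $\|\hat{\mathcal X}\|_{2,U}\le\sqrt{|S|}+\sqrt\epsilon\le2\sqrt h$. Also $\|\hat{\mathcal X}\|\le2$.

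Non-negativity gives $\sum_f\phi_f^r\le\hat{\mathcal X}^r$ pointwise. So, for $r\in\{3/2,2\}$,
$$\Big(\sum_f\|\phi_f\|_{r,U}^r\Big)^{1/r}\le2\sqrt h,\qquad\Big(\sum_f\|\phi_f\|_{r,[0,1]^3}^r\Big)^{1/r}\le2. \tag{9}$$

Apply (5) with $d=3$ to each $f\in G$. Hölder's inequality and (9) give
$$\int_S\hat{\mathcal X}_G\le\kappa|G|^{1/3}\big(8L\sqrt h+6F^{-1/2}\big).$$
Since $h\ge1/F$ and $\kappa\le C|S|$, this proves (7).

For (8), drop zero factors and rescale so that $\|t_f\|=1$. Each pair $(f,\tau)$ falls in at least one of three cases.

*No sharp rise: $t_f(\tau)\le100\,t_f(\tau-h)$.* These pairs contribute at most $100\int_S\hat{\mathcal X}(x,y,\tau-h)$ to $\int_S\hat{\mathcal X}_G$. At the shifted points $X=0$, so this is at most $100\sqrt{|S|\epsilon}$.

*Small values: $t_f(\tau)<1/F$.* By (4) on each time slice, and then (9), these contribute at most
$$\frac\kappa F\sum_f\|\phi_f\|\le2\kappa F^{-1/2}\le2\kappa\sqrt{\epsilon/h}.$$

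*Surges: $\tau\in\Sigma_f$.* Apply (5) with $d=2$ on each time slice, and then Cauchy–Schwarz over $\Sigma_f$. Factor $f$ contributes at most
$$\kappa\sqrt{|\Sigma_f|}\,\big(4L\|\phi_f\|_{2,U}+3F^{-1/2}\|\phi_f\|\big).$$
By Cauchy–Schwarz over $f$, Lemma 4 and (9), the total is at most $\kappa\sqrt{5hLK_G}\cdot14L\sqrt h$.

Adding the three cases and dividing by $|S|$ gives (8). $\square$

### D. Proofs of the Theorems

*Proof of Theorem 1.* Lemma 2 gives the upper bounds. For the lower bound, take a factorization with error $e$ and at most $k$ peaks per factor. By (1), we may use $\epsilon=2e+C/F$ in Lemma 5. Let $h$ be a constant multiple of $\epsilon$, large enough that the terms $C\sqrt{\epsilon/h}$ in (6) and (8) are at most $1/4$.

If $h>h_0$, then $\epsilon\ge c$. Otherwise (6) gives $\mu(\hat{\mathcal X})\ge3/4$, and applying (7) and (8) to all factors gives
$$\epsilon\ge cL^{-2}F^{-2/3},\qquad\epsilon\ge cL^{-3/2}((k+1)F)^{-1/2}.$$
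Either way $\epsilon\ge c\Delta/L^2$. This dominates $C/F$, so $e\ge c\Delta/L^2$. $\square$

*Proof of Theorem 2.* By (1), Lemma 5 applies with $\epsilon=CL^3F^{-\gamma}$, so that $\epsilon/h=O(1/L)$. Then (6) gives $\mu(\hat{\mathcal X})=1+o(1)$.

Let $G$ consist of the factors with fewer than $F^{2\gamma-1}/L^{12}$ peaks. Then $K_G\le2F^{2\gamma}/L^{12}$, and (8) gives $\mu(\hat{\mathcal X}_G)=O(L^{-1/2})$. This is part 1.

The other factors supply a score of at least $1/2$. By (7), they number at least $cL^{-3}h^{-3/2}=cF^{3\gamma/2}/L^9$. This is part 2. Part 3 is proved in the Appendix. $\square$

## V. CONSEQUENCES

We address four further questions analytically:

Q1. **Non-negativity**: Are the cycles needed with signed factors?
Q2. **Context**: Does a coupled tensor remove them?
Q3. **Noise**: Do they survive random sampling?
Q4. **Trend Following**: What do they mean for a forecast?

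### Q1 - Non-negativity

**Observation 1.** *On a hyperbolic community, $F$ signed factors with non-decreasing time factors achieve error $O(1/F)$.*

*Proof.* Use (3) and expand $\mathbf 1\{z\le0\}$ in a Fourier series on $[-3,3]$. Its $j$-th coefficient is $O(1/j)$, so $J$ frequencies give error $O(1/J)$ at $z=u+v+w$. Each sinusoid of $u+v+w$ is a sum of four products. Sample as in Lemma 2, and write each time vector as a difference of two non-decreasing vectors. This uses at most $8J+1$ factors. $\square$

The constraint adopted for interpretability is therefore the one that forces the cycles.

### Q2 - Context

TENSORCAST minimizes $\|\mathcal X-\hat{\mathcal X}\|^2+\alpha\|\mathcal Y-\hat{\mathcal Y}\|^2$, where $\hat{\mathcal Y}=\sum_f a_f\circ a_f\circ t_f$. Our lower bounds involve only $\hat{\mathcal X}$. No choice of context or weight can therefore remove the peaks without paying the error in Theorem 1.

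Suppose moreover that $\mathcal Y$ has an exact non-negative model of this form with at most $F/2$ factors. Use those factors with $b_f=0$. Add a best fit of $\mathcal X$ with $\lfloor F/2\rfloor$ factors, rescaled as $(\delta a_f,b_f/\delta,t_f)$, and let $\delta\to0$. This shows that the infimum of the coupled objective is at most $\mathrm{err}_\infty(\lfloor F/2\rfloor)$. For every $\alpha\ge0$, Theorem 2 then applies to all solutions within $1/F$ of that infimum.

### Q3 - Noise

Fix $\eta\in(0,1]$, keep each non-zero of $\mathcal X$ independently with probability $\eta$, and assume $N,M,T\ge F^2$. The data are $\eta\mathcal X+\mathcal W$, where $\mathcal W$ has independent centered entries bounded by one. With probability tending to one, such a tensor satisfies
$$\Big|\sum_{ijl}\mathcal W_{ijl}a_ib_jt_l\Big|\le C\sqrt{N+M+T}$$
for all Euclidean unit vectors $a,b,t$ [17].

In our normalization, this gives $|\langle\mathcal W,\phi\rangle|\le C\|\phi\|/F^2$ for one factor. Hence $|\langle\mathcal W,Z\rangle|\le C\|Z\|/F$ for every sum $Z$ of $F$ non-negative factors.

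Compare the best fit $\hat{\mathcal X}$ of the data with $\eta$ times the best fit of $\mathcal X$. Both have norm at most 2, so
$$\|\hat{\mathcal X}-\eta\mathcal X\|^2\le\eta^2\,\mathrm{err}_\infty(F)+C/F.$$
Thus Theorem 2 applies to $\hat{\mathcal X}/\eta$.

### Q4 - Trend Following

Every novel relation in our data persists. Yet in the hyperbolic case, the factors that explain it lose over nine tenths of their level, on average, in the next short window. Carrying such a factor forward at its current level or higher overestimates it more than tenfold.

This need not spoil the forecast of the tensor. If the same linear rule is applied to every time factor, the forecast depends only on $\hat{\mathcal X}$, whatever the individual factors look like. Holt's method with shared parameters and a linear initialization is such a rule. Tuning each factor separately, or clipping negative forecasts, gives up this guarantee.

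**Scope.** The results are asymptotic and carry large logarithmic factors, so they say nothing about the five or ten factors used in [1]. They concern near-optimal fits of communities with a sharp moving boundary and an empty exterior. A fixed rank-one pattern that merely intensifies is followed exactly by one factor. We prove that repeated peaks are necessary, but not that they must be periodic. For general growing communities, the optimal exponent remains between $3/5$ and $2/3$.

## VI. CONCLUSIONS

We asked whether non-negative time factors inherit the trend of a growing community. Accurate ones, at large rank, do not.

1) **Tight trade-off**: on hyperbolic communities, allowing $k\ge1$ peaks per factor gives error $\tilde\Theta(\max\{F^{-2/3},(kF)^{-1/2}\})$.
2) **Phantom cycles**: a peak in a time factor need not correspond to any event, even for noise-free data and a globally optimal fit.
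3) **Generality**: every smooth growing community forces polynomially many peaks, in the factors that explain its newest relations.

## APPENDIX
## FACTORS THAT ARE ABOUT TO COLLAPSE

We prove part 3 of Theorem 2, using the notation of Lemma 5. Here $h=L^4F^{-2/3}$, $H=L^{12}h$ and $\epsilon=O(h/L)$. Extend each $t_f$ by zero outside $[0,1]$. We show that the pairs $(f,\tau)$ at which $f$ is not about to collapse contribute $o(1)$ to $\mu(\hat{\mathcal X})$.

**Late times.** The part of $S$ with $\tau>1-H$ has volume at most $\kappa H$. By Cauchy–Schwarz and $\|\hat{\mathcal X}\|_{2,U}\le2\sqrt h$, it contributes $O(\sqrt H)$.

**Recently active factors.** Let $m_f(\tau)=\int_{\tau-H}^{\tau-h}t_f$, and consider the pairs with $t_f(\tau)\le m_f(\tau)/\sqrt{hH}$. Write $E(x,y)=\int_0^1(\hat{\mathcal X}-X)^2d\tau$. At a point $(x,y,\tau)\in S$, these pairs have total score at most
$$\frac1{\sqrt{hH}}\int_{\tau-H}^{\tau-h}\hat{\mathcal X}(x,y,s)\,ds\le\sqrt{E(x,y)/h},$$
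because $X(x,y,s)=0$ for $s\le\tau-h$. Each time fibre of $S$ has length at most $h$, and $\int E\le\epsilon$. So these pairs contribute $O(\sqrt{\epsilon/h})$.

**The remaining pairs.** Let $z_f(\tau)=t_f(\tau)$ if $\tau\in[h,1-H]$, factor $f$ is not about to collapse at $\tau$, and $m_f(\tau)<\sqrt{hH}\,t_f(\tau)$. Otherwise let $z_f(\tau)=0$. Put $\psi_f=a_fb_fz_f\le\phi_f$.

Take a window $W=[w,w+H)$ with $w\in H\mathbb Z$, and let $\bar z=\sup_Wz_f$. For every $\tau\in W$ with $z_f(\tau)>0$,
$$\int_w^\tau z_f\le m_f(\tau)+h\bar z\le2\sqrt{hH}\,\bar z .$$
Taking the supremum over such $\tau$ bounds $\int_Wz_f$ by the same quantity. Since $f$ is not about to collapse at these times, Jensen's inequality gives $\bar z^{3/2}\le CH^{-1}\int_w^{w+2H}t_f^{3/2}$. Hence
$$\int_Wz_f^{3/2}\le\bar z^{1/2}\int_Wz_f\le C\sqrt{h/H}\int_w^{w+2H}t_f^{3/2}. \tag{10}$$

Let $U'$ be the part of $U$ where $g>\tau+2H$. A point of $U'$ with $\tau\in W$ has $g>w+2H$, so $X(x,y,\cdot)$ vanishes on $[w,w+2H]$. Multiply (10) by $(a_fb_f)^{3/2}$, integrate over $\{g>w+2H\}$, and sum over windows and factors. Almost every time lies in two of the doubled windows, so
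$$\sum_f\int_{U'}\psi_f^{3/2}\le C\sqrt{h/H}\int_{\{X=0\}}\hat{\mathcal X}^{3/2}\le C\sqrt{h/H}\;h^{3/4}.$$
The set $U\setminus U'$ has volume at most $3H$. By Hölder's inequality,
$$\sum_f\int_{U\setminus U'}\psi_f^{3/2}\le\int_{U\setminus U'}\hat{\mathcal X}^{3/2}\le CH^{1/4}h^{3/4}.$$

Finally, apply (5) with $d=3$ to each $\psi_f$, and sum as in the proof of (7):
$$\mu\Big(\sum_f\psi_f\Big)\le CLF^{1/3}\sqrt h\,\big((h/H)^{1/3}+H^{1/6}\big)+CF^{-1/6}.$$
Since $LF^{1/3}\sqrt h=L^3$ and $(h/H)^{1/3}=L^{-4}$, the right side is $O(1/L)$. All three contributions tend to zero. $\square$
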